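\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\DeclareMathOperator{\Ack}{Ack}
\DeclareMathOperator{\im}{im}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\la}{\mathsf{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The worst-case horizon for learning stability of pathwise observable switched linear systems is Ackermannian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long the output trajectories of a switched linear system must be if its stability under arbitrary switching is to be decided from them. The system is pathwise observable, the data are free of noise, and the initial state and the switching signal are random and unobserved. When the whole state is measured, length two suffices. We prove that, under partial observation, the worst-case length for systems with $n$ states and $M$ modes lies between $\Ack(n-7)$ and $\Ack(n+7)$, where $\Ack$ is the Ackermann function, $n\ge 8$ and $8n-42\le M<\Ack(n+6)$. At the upper length, finitely many trajectories determine the joint spectral radius (JSR) exactly, with high probability. At the lower length, a stable and an unstable system can have the same output distribution although all state coordinates but one are measured. In contrast, for pathwise observability index at most $k$ and $\varepsilon\le1$, length $k+M^k\mathrm{poly}(n)/\varepsilon$ determines the JSR within a factor $1+\varepsilon$.
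\end{abstract}

\section{Introduction}

Switched linear systems (SLSs) are a basic model of cyber-physical systems, and stability under arbitrary switching is one of their main safety requirements \cite{liberzon,jungers}. When no model is available, stability has to be inferred from experiments. One must then choose how many trajectories to record and how long each of them should be. The second choice comes first: if the trajectories are too short to contain the answer, no number of them will help.

For classical model classes, short trajectories are enough. A length linear in the number of states determines a linear time-invariant system or a hidden Markov chain \cite{gilbert}. Realization theory gives a similar result for SLSs whose switching signal is known \cite{realization}. When the switching is hidden, identifiability has been established under additional conditions on the modes or the noise, see, e.g., \cite{vidal,balsells}. As noted in \cite{racz}, there is no general counterpart of realization theory in that case.

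The work closest to this paper is that of Wang, Jungers, Petreczky, Chen and Yu \cite{wang}, whose setting we adopt. They extend the scenario-based stability analysis of fully observed SLSs \cite{kenanian} to pathwise observable systems with hidden states and hidden switching. From $N$ trajectories of length $T$, they compute a probabilistic upper bound on the joint spectral radius (JSR), and they analyze its dependence on $N$. For fixed $T$, this bound can exceed one for a stable system however large $N$ is. The recent comparison of direct and identification-based methods in \cite{vuille} allows noise but assumes that the full state is measured. These works leave open whether some length, depending only on the size of the system, allows stability to be decided by some method, and how large that length is.

Our answer draws on ideas from automata theory. The upper bound uses a descending chain of algebraic sets, as in the zeroness problem for polynomial automata \cite{benedikt}, and a length estimate for controlled sequences of the kind studied in \cite{figueira}. The lower bound uses a counter machine that runs Ackermann's recursion backwards, adapted from \cite{schnoebelen}. The simulation of counters through non-zero tests appears in \cite{benedikt}, and the use of a restart matrix to turn the value of a word into a growth rate comes from \cite{blondel}. In those constructions the word being read is known. The new step here is to perform the tests with linear dynamics, using the fact that the switching is hidden, while keeping the system pathwise observable.

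We make three contributions. First, we give an explicit length beyond which the outputs of a pathwise observable SLS determine all its longer outputs and its exact JSR (Theorem \ref{thm:upper}). Second, we construct a stable and an unstable system, with $O(n)$ modes and one unmeasured coordinate, that no method can distinguish before an Ackermannian time (Theorem \ref{thm:lower}). For such numbers of modes, the two bounds agree up to an additive constant in the dimension: each further state costs one level of the Ackermann hierarchy (Theorem \ref{thm:main}). Third, we give finite-sample guarantees that involve no condition number, and we show that much shorter trajectories suffice if the JSR is only to be approximated or if the modes are invertible.

Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the two bounds and the main result. Section \ref{sec:issues} treats finite samples and special cases, and Section \ref{sec:examples} gives examples. The longer proofs are in the appendix.

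\textbf{Notation}. The non-negative integers are denoted by $\mathbb{Z}^+$. For a sequence $\sigma$, let $\sigma_{a:b}=(\sigma_a,\dots,\sigma_b)$. If $\sigma$ has length $t$, let $A_\sigma=A_{\sigma_{t-1}}\cdots A_{\sigma_0}$, the empty product being $I$. The $m$-th iterate of a function $F$ is $F^m$, and $\im A$ is the range of a matrix $A$.

\section{Problem statement and preliminaries}\label{sec:problem}

\noindent\textbf{Switched linear systems.}
An SLS $\Sigma$ has the form
\begin{equation}\label{eq:sls}
x(t+1)=A_{\sigma_t}x(t),\qquad y(t)=C_{\sigma_t}x(t),\qquad t\in\mathbb{Z}^+,
\end{equation}
with real matrices and with $\sigma_t$ in a finite set of modes $\M$. For $\sigma\in\M^T$, let $\Ob_\Sigma(\sigma)$ be the matrix that maps $x(0)$ to $(y(0),\dots,y(T-1))$. The set of output trajectories of length $T$ is
\[
\Y_T(\Sigma)\coloneqq\bigcup_{\sigma\in\M^T}\im\Ob_\Sigma(\sigma).
\]

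\begin{definition}[\cite{babaali}]
The system $\Sigma$ is pathwise observable if, for some $k$, the matrix $\Ob_\Sigma(\sigma)$ is injective for every $\sigma\in\M^k$. The least such $k$ is the pathwise observability index $\mathcal H(\Sigma)$.
\end{definition}
For $n\ge1$ and $M\ge2$, let $\mathcal C(n,M)$ be the class of pathwise observable SLSs with at most $n$ states and at most $M$ modes. The number of outputs is arbitrary, but is the same for any two systems that we compare.

\medskip\noindent\textbf{Stability.}
The system is stable if $x(t)\to0$ for all initial states and switching signals. This holds if and only if the JSR
\[
\rho(\Sigma)\coloneqq\lim_{t\to\infty}\max_{\sigma\in\M^t}\|A_\sigma\|^{1/t}
\]
is less than one \cite{jungers}.

\medskip\noindent\textbf{Data collection.}
As in \cite{wang}, the data are $N$ independent output trajectories of length $T$. In each of them, $x(0)$ is uniform on the unit sphere, the modes are uniform on $\M$, and all these variables are independent. Only the outputs are recorded.

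\medskip\noindent\textbf{The Ackermann function.}
For $j,x\in\mathbb Z^+$, let
\[
F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{x+1}(1),\qquad \Ack(j)=F_j(1).
\]
We use the standard facts that each $F_j$ is strictly increasing and that
\begin{equation}\label{eq:ack}
F_j(x)\ge x+j+1,\qquad F_{j+1}(x)\ge F_j(x+1),\qquad F_3(x)=2^{x+3}-3 .
\end{equation}
The function $\Ack$ eventually exceeds every primitive recursive function.

\medskip\noindent\textbf{Formal problem formulation.}
The \emph{stability horizon} $T^*(n,M)$ is the least $T$ with the following property: whenever two systems in $\mathcal C(n,M)$ give the same distribution to $(y(0),\dots,y(T-1))$, either both are stable or neither is. Our goal is to show that $T^*(n,M)$ is finite and to determine its growth.

\section{Determining stability from output data}\label{sec:main}

We first bound the horizon from above, then construct the systems that bound it from below.

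\subsection{Chains of unions of subspaces}

A real subspace contained in a finite union of subspaces lies in one of them. A finite union of subspaces therefore contains finitely many maximal subspaces, which we call its \emph{components}. The empty union has none.

\begin{lemma}\label{lem:chain}
Let $n,k\ge1$ and $M\ge2$. For $t\in\mathbb Z^+$ and $u$ in a finite set, let $Z_t(u)$ be a finite union of subspaces of a real space of dimension at most $n$, with $Z_{t+1}(u)\subseteq Z_t(u)$. Suppose that, for each $t$, the sets $Z_t(u)$ have at most $2^{M^k}M^{k+2n(k+t)}$ components in total. Then there is a $t$ such that $k+t\le F_{n+5}(M+k)$ and $Z_{t+1}(u)=Z_t(u)$ for all $u$.
\end{lemma}

The proof is in the appendix.

\subsection{A sufficient horizon}

Pathwise observability limits what an observer can be unsure about. Given $k\ge\mathcal H(\Sigma)$ consecutive outputs, each possible window of $k$ modes is compatible with at most one state. It is thus enough to keep track of the set of windows that remain possible.

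\begin{theorem}\label{thm:upper}
Let $\Sigma,\Sigma'\in\mathcal C(n,M)$ and $T\ge F_{n+6}(M+1)$. If $\Y_T(\Sigma)\subseteq\Y_T(\Sigma')$, then the same inclusion holds for every length, and $\rho(\Sigma)\le\rho(\Sigma')$.
\end{theorem}
Proof: Let $\X$ be the state space of $\Sigma$, let primes refer to $\Sigma'$, and write $F=F_{n+5}$.

\emph{Step 1: the indices.} Let $K_0=\X$ and $K_t=\bigcup_{\sigma\in\M^t}\ker\Ob_\Sigma(\sigma)$. These sets decrease, $K_t$ has at most $M^t$ components, and
\[
K_{t+1}=\bigcup_{i\in\M}\{x\in\ker C_i: A_ix\in K_t\}.
\]
The sequence is therefore constant after its first repetition, and its final value is $\{0\}$. Lemma \ref{lem:chain} with $k=1$ gives $\mathcal H(\Sigma)\le F(M+1)$, and likewise for $\Sigma'$. From now on, let $k=F(M+1)$.

\emph{Step 2: a recursion.} For sequences $\sigma,\sigma'$ of equal length, define the subspace
\[
W(\sigma,\sigma')\coloneqq\{x\in\X:\Ob_\Sigma(\sigma)x\in\im\Ob_{\Sigma'}(\sigma')\}.
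\]
If the length is $k+t+1$, then
\begin{equation}\label{eq:glue}
x\in W(\sigma,\sigma')\iff x\in W(\sigma_{0:k},\sigma'_{0:k})\ \text{ and }\ A_{\sigma_0}x\in W(\sigma_{1:k+t},\sigma'_{1:k+t}).
\end{equation}
The forward implication is clear. For the converse, let $x'$ and $x''$ be states of $\Sigma'$ that witness the two conditions. Both $A'_{\sigma'_0}x'$ and $x''$ produce $y(1),\dots,y(k)$ along $\sigma'_{1:k}$. They are equal since $k\ge\mathcal H(\Sigma')$, so $x'$ produces the whole trajectory.

For $\tau\in\M^k$ and $S\subseteq(\M')^k$, let
\[
Z_t(\tau,S)\coloneqq\bigcap_{\substack{\sigma\in\M^{k+t}\\ \sigma_{0:k-1}=\tau}}\ \bigcup_{\substack{\sigma'\in(\M')^{k+t}\\ \sigma'_{0:k-1}\in S}}W(\sigma,\sigma').
\]
These sets decrease in $t$, and
\begin{equation}\label{eq:incl}
\Y_{k+t}(\Sigma)\subseteq\Y_{k+t}(\Sigma')\iff Z_t(\tau,(\M')^k)=\X\ \text{ for all }\tau .
\end{equation}
For $x\in\X$ and $i\in\M$, the windows that remain possible after one step form the set
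\[
S_i(x)\coloneqq\{\sigma'_{1:k}:\ \sigma'\in(\M')^{k+1},\ \sigma'_{0:k-1}\in S,\ x\in W((\tau,i),\sigma')\},
\]
which depends on $\tau$ and $S$ but not on $t$. By \eqref{eq:glue},
\begin{equation}\label{eq:rec}
x\in Z_{t+1}(\tau,S)\iff A_{\tau_0}x\in Z_t\big((\tau_{1:k-1},i),S_i(x)\big)\ \text{ for all } i\in\M .
\end{equation}
Hence, once $Z_{t+1}(\tau,S)=Z_t(\tau,S)$ for all $(\tau,S)$, the family never changes again.

\emph{Step 3: the first repetition.} Distributing the intersection over the unions shows that $Z_t(\tau,S)$ is a finite union of intersections of subspaces $W(\sigma,\sigma')$. There are at most $M^{2(k+t)}$ such subspaces, and any intersection of them is already the intersection of $n$ of them, with repetitions allowed. So $Z_t(\tau,S)$ has at most $M^{2n(k+t)}$ components. There are at most $M^k2^{M^k}$ pairs $(\tau,S)$. By Lemma \ref{lem:chain}, the family is constant from some $t$ on, where
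\[
k+t\le F\big(M+F(M+1)\big)\le F^2(2M+1)\le F^{M+2}(1)=F_{n+6}(M+1)\le T .
\]
Inclusion at length $T$ implies inclusion at all shorter lengths, in particular at $k+t$. By \eqref{eq:incl}, it then holds at every length.

\emph{Step 4: the JSR.} Take any $t$, $x\in\X$ and $\sigma\in\M^{t+k}$, and let $(x',\sigma')$ produce the same output in $\Sigma'$. The first $k$ outputs give $\|x'\|\le c_1\|x\|$. The last $k$ outputs give $\|A_{\sigma_{0:t-1}}x\|\le c_2\|A'_{\sigma'_{0:t-1}}x'\|$. The constants depend only on the two systems, because there are finitely many observability matrices of length $k$ and all are injective. Thus $\max_{\sigma\in\M^t}\|A_\sigma\|\le c_1c_2\max_{\sigma'\in(\M')^t}\|A'_{\sigma'}\|$, and we conclude by taking $t$-th roots. $\Box$

\begin{remark}
For a fixed $T$, the inclusion $\Y_T(\Sigma)\subseteq\Y_T(\Sigma')$ amounts to finitely many rank tests. It is therefore decidable whether two pathwise observable SLSs with rational matrices have the same output trajectories.
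\end{remark}

\subsection{Two indistinguishable systems}\label{sec:construction}

\begin{theorem}\label{thm:lower}
Let $n\ge8$ and $X=\Ack(n-7)$. There are systems $\Sigma_-$ and $\Sigma_+$ with $n$ states, $8n-42$ modes, output matrix $[\,I_{n-1}\ \ 0\,]$ in every mode and pathwise observability index $2$, such that:\\
(i) For every initial state and every $T\le X$, the two systems give the same distribution to $(y(0),\dots,y(T-1))$ under uniform independent switching.\\
(ii) $\rho(\Sigma_-)=1<\rho(\Sigma_+)$.\\
One may require in addition either that all entries belong to a finite set of rationals independent of $n$, or that $\rho(\Sigma_+)\ge1+X^{-8}/120$.
\end{theorem}

We describe the systems here and prove their properties in the appendix.

\medskip\noindent\textbf{The counter machine.}
Let $d=n-6\ge2$, so that $X=F_{d-1}(1)$. The machine has integer registers $r_0,\dots,r_d$ with initial values $(1,0,\dots,0)$. Each letter tests some registers and then performs simultaneous updates.
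\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Letter & Tested indices & Updates\\ \hline
$\up$ & none & $r_1\gets r_1+1$; \ $r_2,\dots,r_d\gets0$\\
$\la_0$ & $0$ & $r_0\gets r_0-1$; \ $r_1\gets r_1+1$\\
$\la_i$, $1\le i<d$ & $0,\ i$ & $r_0\gets r_i-1$; \ $r_1,\dots,r_i\gets0$; \ $r_{i+1}\gets r_{i+1}+1$\\
$\#$ & $0,\ d$ & restart from the initial values\\ \hline
\end{tabular}
\end{center}
A test \emph{fails} if the register is zero. The updates are performed whether or not a test fails, so $r_0$ may become negative. The other registers never do.

\medskip\noindent\textbf{The systems.}
Fix $\lambda\in[1/2,1)$ and set
\[
\gamma=\frac{1-\lambda}{\lambda},\qquad \kappa=\frac{1-\lambda^2}{2\lambda},\qquad \Delta=\gamma-\kappa=\frac{(1-\lambda)^2}{2\lambda},\qquad \eta=\frac{1-\lambda}{4}.
\]
The state is $(g,e,q_0,\dots,q_d,s,c,b)\in\mathbb R^{n}$, and the output omits only $b$. The registers are encoded by $q_j=e\lambda^{r_j}$. The updates of a letter $\alpha\ne\#$ then become a linear map $q\gets U_\alpha(e,q)$: an increment is $q_j\gets\lambda q_j$, the assignment $r_0\gets r_i-1$ (including $i=0$) is $q_0\gets q_i/\lambda$, and $r_j\gets0$ is $q_j\gets e$.

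A mode is a triple $(\alpha,J,\mu)$, where $\alpha$ is a letter, $J$ is a subset of its tested indices, and $\mu=\pm1$. We call the tests in $J$ \emph{marked}. There are $2+4+8(d-1)+8=8n-42$ modes. Define the linear forms
\begin{gather*}
\pi_{\up}=\kappa e,\qquad \pi_{\la_0}=0,\qquad \pi_{\la_i}=q_0/\lambda-(1+\kappa)e\quad(i\ge1),\\
\pi_\#=(q_0+q_d)/\lambda-(2+\kappa)e,\qquad \pi_{\alpha,J}=\pi_\alpha+\gamma\sum_{j\in J}(e-q_j).
\end{gather*}
In every mode, $c^+=\mu b$. For $\alpha\ne\#$, both systems update the other coordinates by
\begin{equation}\label{eq:step}
g^+=g,\qquad (e,q,s,b)^+=\lambda^2\big(e,\ U_\alpha(e,q),\ s+\pi_{\alpha,J},\ (-1)^{|J|}b\big).
\end{equation}
For $\alpha=\#$, the system $\Sigma_\pm$ uses
\begin{equation}\label{eq:restart}
\begin{gathered}
g^+=g+\eta\big((-1)^{|J|}\Delta\, b-s-\pi_{\#,J}\big),\\
e^+=g^+,\qquad q^+=g^+(\lambda,1,\dots,1),\qquad s^+=0,\qquad b^+=\pm g^+ .
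\end{gathered}
\end{equation}
The sign in the last equation is the only difference between the two systems.

\medskip\noindent\textbf{Intuition.}
An observer who knows the modes reads $b$ from the next value of $c$, so the systems are pathwise observable. Without the modes, the random sign $\mu$ conceals the sign of $b$. Marking a test flips $b$ and changes $s$ by an amount that vanishes exactly when the test fails. A failed test thus randomizes the sign of $b$ without leaving a trace. The difference between the systems can only be seen after a complete run with no failed test, and every such run has Ackermannian length.

\subsection{Main result: The stability horizon}

\begin{theorem}[Main result]\label{thm:main}
For all $n\ge1$ and $M\ge2$, we have $T^*(n,M)\le F_{n+6}(M+1)$. If $n\ge8$ and $8n-42\le M<\Ack(n+6)$, then
\[
\Ack(n-7)<T^*(n,M)\le\Ack(n+7).
\]
\end{theorem}
Proof: The support of the output distribution is the union of the images of the unit sphere under the matrices $\Ob_\Sigma(\sigma)$. Its non-negative multiples form $\Y_T(\Sigma)$. Equal distributions therefore give equal sets $\Y_T$, and for $T=F_{n+6}(M+1)$ they give equal JSRs by Theorem \ref{thm:upper}. If $M<\Ack(n+6)$, then $F_{n+6}(M+1)\le F_{n+6}^2(1)=\Ack(n+7)$.

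For the lower bound, multiply all dynamics matrices of $\Sigma_-$ and $\Sigma_+$ by $\theta=\rho(\Sigma_+)^{-1/2}$. This multiplies $y(t)$ by $\theta^t$, so it preserves pathwise observability and Theorem \ref{thm:lower}(i). The JSRs become $\theta<1$ and $1/\theta>1$. $\Box$

\medskip
Consequently, any stability test that uses trajectories of length at most $\Ack(n-7)$ errs with probability at least $1/2$ on one of these two systems. This is true for any number of trajectories, whether or not the test identifies a model, and even if the experimenter chooses the initial states. It does not contradict \cite{wang}, where the estimate converges to an upper bound on the JSR that depends on $T$.

\begin{remark}
Both the hidden coordinate and the hidden switching are needed. If $C_i=I$, then $\Y_2(\Sigma)$ is the union of the graphs of the matrices $A_i$, and it determines them. If the switching is recorded and the index is at most $k$, then \eqref{eq:glue} with $\sigma'=\sigma$ shows that length $k+1$ suffices.
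\end{remark}

\section{Technical issues}\label{sec:issues}

\subsection{Sample complexity}

The horizon was defined through exact distributions. Finitely many samples are in fact enough. Call $\Sigma'$ \emph{consistent} with the data if every observed trajectory belongs to $\Y_T(\Sigma')$.

\begin{proposition}\label{prop:sample}
Let the data come from $\Sigma\in\mathcal C(n,M)$, let $\beta\in(0,1)$, and let
\[
N\ge M^T\big(2nM^T+8\ln(M^T/\beta)\big).
\]
With probability at least $1-\beta$, every consistent $\Sigma'\in\mathcal C(n,M)$ satisfies $\Y_T(\Sigma)\subseteq\Y_T(\Sigma')$. If $T\ge F_{n+6}(M+1)$, then on this event
\begin{equation}\label{eq:est}
\rho(\Sigma)=\min\{\rho(\Sigma'):\ \Sigma'\in\mathcal C(n,M)\text{ is consistent with the data}\}.
\end{equation}
\end{proposition}
Proof: The number of occurrences of a given $\sigma\in\M^T$ is binomial with mean $m\ge NM^{-T}$. By Chernoff's bound, it is below $m/2$ with probability at most $\exp(-m/8)\le\beta M^{-T}$. So, with probability at least $1-\beta$, every $\sigma$ occurs at least $nM^T$ times. Almost surely, any $n$ of the initial states span the state space. If $\Sigma'$ is consistent, then $n$ of the trajectories generated along $\sigma$ lie in a single subspace $\im\Ob_{\Sigma'}(\sigma')$, which must contain $\im\Ob_\Sigma(\sigma)$. Finally, \eqref{eq:est} follows from Theorem \ref{thm:upper}, since $\Sigma$ is itself consistent. $\Box$

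\medskip
At this length, any stable consistent model in $\mathcal C(n,M)$ certifies the stability of $\Sigma$, with no correction factor. The statement concerns the information in the data. We make no claim about the cost of evaluating \eqref{eq:est}.

\subsection{Approximating the JSR}

We use Bochi's inequality \cite{bochi}. It states that there are constants $c_n>1$ and $j_n$ such that the JSR of a bounded set of matrices of order at most $n$ is at most $c_n\max r(P)^{1/j}$. Here $r$ is the spectral radius, and $P$ ranges over the products of $j\le j_n$ matrices of the set (with a supremum if the set is infinite). Both constants can be taken polynomial in $n$ \cite{breuillard}.

\begin{proposition}\label{prop:approx}
Let $\Sigma,\Sigma'\in\mathcal C(n,M)$ have index at most $k$, let $\varepsilon\in(0,1]$, and suppose that $\Y_T(\Sigma)\subseteq\Y_T(\Sigma')$.\\
(i) If $T\ge k+M^kj_n\lceil\ln c_n/\ln(1+\varepsilon)\rceil$, then $\rho(\Sigma)\le(1+\varepsilon)\rho(\Sigma')$.\\
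(ii) The condition in (i) cannot be replaced by $T\ge K(n,M,k)\,\varepsilon^{-1/9}$ for any primitive recursive function $K$.
\end{proposition}

The proof is in the appendix. Take $T$ as in (i) and $N$ as in Proposition \ref{prop:sample}, and let $\hat\rho$ be the infimum of the JSR over consistent models in $\mathcal C(n,M)$ of index at most $k$. If $\mathcal H(\Sigma)\le k$, then $\hat\rho\le\rho(\Sigma)\le(1+\varepsilon)\hat\rho$ with probability at least $1-\beta$. Unlike the bounds of \cite{wang}, this does not depend on the conditioning of the observability matrices.

\subsection{Invertible modes and few modes}

The long horizon requires singular modes. It does not require the number of modes to grow.

\begin{proposition}\label{prop:special}
(i) If $\Sigma,\Sigma'\in\mathcal C(n,M)$ have index at most $k$ and the dynamics matrices of $\Sigma$ are invertible, then Theorem \ref{thm:upper} holds for all $T\ge k+M^k2^{M^k}$.\\
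(ii) For every $d\ge2$, we have $T^*\big((d+1)(d+2)+4,\,18\big)>\Ack(d-1)$.
\end{proposition}

The proof is in the appendix.

\section{Examples}\label{sec:examples}

The smallest instance can be checked by hand. Take $n=8$ and $\lambda=1/2$, so that $d=2$, $\kappa=3/4$, $\Delta=1/4$ and $\eta=1/8$. The word $\up\,\up\,\la_1\,\#$ takes the registers through
\[
(1,0,0),\quad(1,1,0),\quad(1,2,0),\quad(1,0,1),
\]
and no test fails. Without marks, the values of $\pi_\alpha/e$ are $\frac34,\frac34,-\frac34,-\frac34$, which sum to zero. After a restart, each repetition of this word multiplies $g$ by $1+2^{-11}$ in $\Sigma_+$ and by $1-2^{-11}$ in $\Sigma_-$. Table \ref{tab:growth} shows how quickly the lower bound grows from there.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
States & $8$ & $9$ & $10$ & $11$ & $12$\\ \hline
Modes & $22$ & $30$ & $38$ & $46$ & $54$\\ \hline
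Insufficient length & $3$ & $5$ & $13$ & $65533$ & $(2\uparrow\uparrow65536)-3$\\ \hline
\end{tabular}
\caption{Lengths at which $\Sigma_-$ and $\Sigma_+$ have the same output distribution. Here $2\uparrow\uparrow m$ is a tower of $m$ twos.}
\label{tab:growth}
\end{table}

\section{Conclusions}

For pathwise observable SLSs with hidden switching and noise-free data, a trajectory length that depends only on the numbers of states and modes determines the JSR. With about $8n$ modes, the least length that decides stability lies between $\Ack(n-7)$ and $\Ack(n+7)$. This is a worst-case result: the hard systems are highly structured, have singular modes, and lie very close to the stability boundary. It shows that a usable guarantee for deciding stability needs a margin or an assumption beyond pathwise observability. The horizon for scalar outputs, its exact growth for a fixed number of modes, and the effect of process noise are not determined here.

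\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Lemma \ref{lem:chain}}

Let $\nu_i(t)$ be the total number of $i$-dimensional components of the sets $Z_t(u)$, and let $\nu(t)=(\nu_n(t),\dots,\nu_0(t))$. Suppose $Z'\subsetneq Z$ are finite unions of subspaces, and let $i$ be the largest dimension in which their components differ. An $i$-dimensional component $V$ of $Z'$ lies in a component $V_1$ of $Z$. If $\dim V_1>i$, then $V_1$ is also a component of $Z'$, contrary to the maximality of $V$. Hence $V=V_1$, and $Z'$ has strictly fewer $i$-dimensional components than $Z$. It follows that $\nu(t+1)<\nu(t)$ lexicographically whenever some $Z_t(u)$ changes.

Let $B(t)=4\cdot2^{M^k}M^{k+2n(k+t)}$. We claim that, for $0\le i\le n+1$, if $\nu$ is strictly decreasing on $[t,t']$ and $\nu_i,\dots,\nu_n$ are constant there, then
\begin{equation}\label{eq:claim}
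B(t'+1)\le F_{i+3}(B(t)).
\end{equation}
For $i=0$ we have $t'=t$, and $B(t+1)\le B(t)^2\le F_3(B(t))$. Assume the claim for $i$, and let $\nu_{i+1},\dots,\nu_n$ be constant on $[t,t']$. Then $\nu_i$ is non-increasing on $[t,t']$ and starts at a value at most $B(t)/4$. The interval thus splits into at most $m=B(t)/2$ consecutive intervals on which $\nu_i$ is constant. Since $2m\le F_{i+3}^m(1)$ by \eqref{eq:ack},
\[
B(t'+1)\le F_{i+3}^m(2m)\le F_{i+3}^{2m}(1)\le F_{i+4}(2m).
\]
This proves \eqref{eq:claim}. By the case $i=n+1$, there is a first $t$ at which no set changes, and
\[
k+t\le B(t+1)\le F_{n+4}(B(0)).
\]
Finally, let $h=n+k+M\ge4$. Then $\log_2B(0)\le M^k+2+3nkM\le2^{h^2+1}$, and \eqref{eq:ack} gives
\[
B(0)\le F_3^3(h)\le F_3^{h+1}(1)=F_4(h)\le F_{n+5}(M+k-1).
\]
The lemma follows because $F_{n+4}(F_{n+5}(M+k-1))=F_{n+5}(M+k)$. $\Box$

\section{Proof of Theorem \ref{thm:lower}}

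A \emph{run} is a word of letters other than $\#$, followed by $\#$, executed from the initial registers. We attach two quantities to it.
\begin{itemize}
\item Its \emph{defects} form a list of integers: the value of $r_0-1$ just before each $\la_i$ with $i\ge1$, and the values of $r_0-1$ and $r_d-1$ just before $\#$.
\item Its \emph{loss} $E\ge0$ is the sum of the following amounts: $r_2+\dots+r_d$ before each $\up$, $r_1+\dots+r_{i-1}$ before each $\la_i$ with $i\ge1$, and $r_1+\dots+r_{d-1}$ before $\#$.
\end{itemize}
The sum of the registers is initially $1$. Apart from losses, $\up$ raises it by $1$, $\la_0$ preserves it, and $\la_i$ with $i\ge1$ lowers it by $r_0$. If the run has $u$ letters $\up$, it follows that
\begin{equation}\label{eq:cons}
1+u=\sum_{\text{defects }z}(z+1)+E .
\end{equation}
Cutting the run after each $\la_i$ with $i\ge1$ divides it into \emph{phases}. Within a phase, $r_0$ changes only through the decrements of $\la_0$, until the last letter is executed.

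\begin{lemma}\label{lem:runs}
(a) A run with no failed test contains at least $X-1$ letters $\up$.\\
(b) There is a run $w^*$ of length at most $X^2$ whose defects and loss are all zero.
\end{lemma}
Proof: (a) As long as no test fails, all registers are non-negative. Let
\[
\Phi=F_{d-1}^{r_d}\circ\dots\circ F_1^{r_2}\circ F_0^{r_1}(r_0),
\]
so that initially $\Phi=1$. The letter $\up$ replaces $\Phi$ by $r_0+r_1+1\le\Phi+1$. The letter $\la_0$ preserves $\Phi$. For $i\ge1$, the letter $\la_i$ requires $r_0,r_i\ge1$. It replaces the inner expression $F_{i-1}^{r_i}\circ\dots\circ F_0^{r_1}(r_0)$ by $F_i(r_i-1)=F_{i-1}^{r_i}(1)$, so it does not increase $\Phi$. At $\#$ we have $r_0,r_d\ge1$, and hence $\Phi\ge F_{d-1}(1)=X$.

(b) We show the following by induction on $i\in\{0,\dots,d-1\}$. If $r_0=F_i(z)$ with $z\ge1$, and $r_1=\dots=r_i=0$, then some word in $\la_0,\dots,\la_i$ with zero defects and loss sets $r_0$ to $z$, increments $r_{i+1}$, and leaves the other registers as they were. For $i=0$, take $\la_0$. For $i\ge1$, use $F_i(z)=F_{i-1}^{z+1}(1)$. Applying the case $i-1$ a total of $z+1$ times gives $r_0=1$ and $r_i=z+1$, and we finish with $\la_i$.

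For $i=d-1$ and $z=1$, this word leads from $(X,0,\dots,0)$ to $(1,0,\dots,0,1)$. Since $d\ge2$, it begins with $\la_0^{X-1}$, which leads to $(1,X-1,0,\dots,0)$. The word $\up^{X-1}$ reaches the same values from the initial registers without loss. Substituting it for this prefix and appending $\#$ gives $w^*$. By \eqref{eq:cons}, $w^*$ has $X$ defects and thus $X-1$ phases. Since $1\le r_0\le X$ throughout, each phase has at most $X$ letters. $\Box$

\medskip
The \emph{cost} $\Pi$ of a run with a choice of marks is the sum, over its letters, of $\pi_{\alpha,J}$ evaluated at $e=1$ and $q_j=\lambda^{r_j}$, using the register values just before the letter.

\begin{lemma}\label{lem:cost}
Every run of length $L+1$, with any marks, has $0\le\Pi\le4(L+1)\lambda^{-L}$. If some test is marked, then $\Pi\ge\Delta$. The run $w^*$ without marks has $\Pi=0$.
\end{lemma}
Proof: Let $\phi(z)=\lambda^z-1+\kappa z$. This function is convex, with $\phi(0)=0$ and $\phi(\pm1)=\Delta$, so $\phi(z)\ge\Delta$ at non-zero integers. By \eqref{eq:cons}, the cost without marks is
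\[
\kappa(1+u)+\sum_{\text{defects }z}(\lambda^z-1-\kappa)=\sum_{\text{defects }z}\phi(z)+\kappa E,
\]
which vanishes for $w^*$. Marking the test of a register with value $r$ adds $\gamma(1-\lambda^r)$. This amount is at least $2\Delta$ if $r\ge1$, and it is negative only for a test of $r_0<0$.

Consider a phase that ends with $r_0-1=z$. The values of $r_0$ tested in it are distinct integers, all at least $z+1$. Negative contributions can therefore occur only if $z<0$, and their sum is then at least
\[
-\gamma\sum_{j=0}^{|z|-1}(\lambda^{-j}-1)=-(\lambda^z-1)+\gamma|z|=-\phi(z)+\Delta|z| .
\]
So each non-zero defect contributes at least $\Delta$, even after the negative terms are included. Hence $\Pi\ge0$, and $\Pi\ge\Delta$ if some defect is non-zero.

Suppose now that all defects are zero. Then $r_0\ge1$ throughout every phase. Each $\la_i$ with $i\ge1$ must find $r_i\ge2$, because it sets $r_0$ to $r_i-1$, and $\#$ finds $r_d=1$. All tested values are thus positive, and any mark gives $\Pi\ge2\Delta$.

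For the upper bound, note that $r_0\ge-L$ before every letter, that $\kappa\le\gamma\le1$, and that $1/\lambda\le2$. Each letter therefore costs at most $2\lambda^{-L}+2\le4\lambda^{-L}$. $\Box$

\medskip
We now prove the theorem. The output $y(0)$ gives every coordinate but $b(0)$, and $y(1)$ contains $c(1)=\mu_0b(0)$. So both systems have index $2$.

Suppose that a restart is followed by $L$ modes whose letters are not $\#$, with $m$ marks in total. By \eqref{eq:step} and \eqref{eq:restart}, the state of $\Sigma_\pm$ then satisfies
\begin{equation}\label{eq:state}
e=\lambda^{2L}g,\qquad q_j=e\lambda^{r_j},\qquad s=e\cdot(\text{cost so far}),\qquad b=\pm(-1)^me .
\end{equation}

\emph{Proof of (i).} Let $\sigma$ be a sequence of $T\le X$ modes $(\alpha_t,J_t,\mu_t)$. We define a sequence $\tilde\sigma$ with the same letters. For each $t$ with $\alpha_t=\#$, execute $\alpha_{t+1},\alpha_{t+2},\dots$ from the initial registers, up to and including the next $\#$ if there is one.
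\begin{itemize}
\item If a test fails, let $t'$ be the first time this happens and let $j$ be the least failing index at that time. Toggle the membership of $j$ in $J_{t'}$, and negate $\mu_{t+1},\dots,\mu_{t'}$.
\item If no test fails, then there is no later $\#$, since otherwise Lemma \ref{lem:runs}(a) would give $T\ge X+1$. Negate all of $\mu_{t+1},\dots,\mu_{T-1}$.
\end{itemize}
The changes for different $t$ affect disjoint time intervals, and they depend only on the letters. The map $\sigma\mapsto\tilde\sigma$ is therefore an involution, and it preserves the uniform distribution.

Drive $\Sigma_+$ by $\sigma$ and $\Sigma_-$ by $\tilde\sigma$ from the same initial state. Whenever the two states and the two modes agree, the next states agree, except that a letter $\#$ makes the two values of $b$ opposite. While they are opposite, the signs $\mu$ are opposite too, so $c^+$ agrees. Before time $t'$, no other measured coordinate depends on $b$. At time $t'$, we have $q_j=e$ by \eqref{eq:state}, so toggling $j$ does not change $\pi_{\alpha,J}$, and it makes the two values of $(-1)^{|J|}b$ equal. If $\alpha_{t'}\ne\#$, the next states are equal. If $\alpha_{t'}=\#$, they are equal except that $b$ is opposite, as after any restart. By induction, the two states differ at most in $b$ at all times, and the outputs coincide. This proves (i).

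\emph{Proof of (ii).} By \eqref{eq:restart} and \eqref{eq:state}, a run of length $L+1$ that follows a restart, with $m$ marks and cost $\Pi$, multiplies $g$ by
\[
G_\pm=1+\eta\lambda^{2L}\big(\pm(-1)^m\Delta-\Pi\big).
\]
If $m$ is even, then $G_-\le1$ because $\Pi\ge0$. If $m$ is odd, then $G_-\le1$ because $\Pi\ge\Delta$. Moreover, $\Delta\le1$ and $(L+1)\lambda^L\le1/(1-\lambda)$, so Lemma \ref{lem:cost} gives
\[
G_-\ge1-5\eta(L+1)\lambda^L\ge-1/4 .
\]
Hence $|g|$ never increases in $\Sigma_-$ after the first restart.

A mode with $\alpha\ne\#$ fixes $g$, contracts $(e,q)$ by a factor $\lambda$ in the maximum norm, and contracts $b$ by $\lambda^2$. It also contracts $s$ by $\lambda^2$, up to a term linear in $(e,q)$, and it has $|c^+|=|b|$. Products of such modes are therefore uniformly bounded. Together with the bound on $g$ and \eqref{eq:restart}, this shows that all products of $\Sigma_-$ are uniformly bounded. The $g$-axis is fixed by the modes with $\alpha\ne\#$, so $\rho(\Sigma_-)=1$.

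Let $L+1\le X^2$ be the length of $w^*$. Repeating $w^*$ without marks in $\Sigma_+$ gives
\[
\rho(\Sigma_+)\ge\big(1+\eta\Delta\lambda^{2L}\big)^{1/(L+1)}>1 .
\]
For $\lambda=1/2$, all entries belong to a finite set of rationals independent of $n$. For $\lambda=1-X^{-2}$, we have $\eta\Delta\ge X^{-6}/8$ and $\lambda^{2L}\ge\exp(-2)$, so
\[
\rho(\Sigma_+)\ge\big(1+X^{-6}/60\big)^{1/X^2}\ge1+X^{-8}/120 .\qquad\Box
\]

\section{Proof of Proposition \ref{prop:approx}}

(i) Let $w\in\M^\ell$ with $k+\ell M^k\le T$. We first show that
\begin{equation}\label{eq:periodic}
r(A_w)\le\rho(\Sigma')^\ell .
\end{equation}
Let $\sigma$ be the periodic extension of $w$ to length $T$, and let $\tau=\sigma_{0:k-1}$. The subspace $\im\Ob_\Sigma(\sigma)$ lies in a single $\im\Ob_{\Sigma'}(\sigma')$, so $\Ob_\Sigma(\sigma)=\Ob_{\Sigma'}(\sigma')R$ for some matrix $R$. Consider the windows of $\sigma'$ of length $k$ that start at times $0,\ell,\dots,M^k\ell$. Two of them, starting at $i\ell<j\ell$, equal the same sequence $\tau'$. With $R_1=A'_{\sigma'_{0:i\ell-1}}R$ and $D=A'_{\sigma'_{i\ell:j\ell-1}}$, the outputs in these windows give
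\[
\Ob_{\Sigma'}(\tau')R_1=\Ob_\Sigma(\tau)A_w^i,\qquad \Ob_{\Sigma'}(\tau')DR_1=\Ob_\Sigma(\tau)A_w^j .
\]
Since $\Ob_{\Sigma'}(\tau')$ is injective, $DR_1=R_1A_w^{j-i}$. Let $v$ be a complex eigenvector of $A_w$ with eigenvalue $\zeta\ne0$. Then $R_1v\ne0$, because $\Ob_\Sigma(\tau)$ is injective. So $\zeta^{j-i}$ is an eigenvalue of $D$, which is a product of $(j-i)\ell$ matrices of $\Sigma'$. This proves \eqref{eq:periodic}.

Let $m=\lceil\ln c_n/\ln(1+\varepsilon)\rceil$. Apply Bochi's inequality to $\{A_w:w\in\M^m\}$, whose JSR is $\rho(\Sigma)^m$. The words involved have length at most $j_nm$, so \eqref{eq:periodic} applies to them. We obtain $\rho(\Sigma)^m\le c_n\rho(\Sigma')^m$, which proves (i).

(ii) Take the systems of Theorem \ref{thm:lower} with $\rho(\Sigma_+)\ge1+X^{-8}/120$, and let $\varepsilon=X^{-8}/121$. Then $\Y_X(\Sigma_+)=\Y_X(\Sigma_-)$, whereas $\rho(\Sigma_+)>(1+\varepsilon)\rho(\Sigma_-)$. For large $n$, we have $X\ge(2K(n,8n,2))^9$, and hence $X\ge K(n,8n,2)\,\varepsilon^{-1/9}$. $\Box$

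\section{Proof of Proposition \ref{prop:special}}

(i) Steps 2 and 4 of the proof of Theorem \ref{thm:upper} hold for any $k$ that bounds both indices. Let $\mathcal U_t$ be the set of pairs $(\tau,S)$ with $Z_t(\tau,S)=\X$. For a fixed pair, each $S_i(x)$ equals a constant set $S_i$ for all $x$ outside a finite union of proper subspaces. These $x$ are dense in $\X$, and so are their images under the invertible matrix $A_{\tau_0}$. The sets $Z_t$ are closed, so \eqref{eq:rec} gives
\[
(\tau,S)\in\mathcal U_{t+1}\iff\big((\tau_{1:k-1},i),S_i\big)\in\mathcal U_t\ \text{ for all }i\in\M .
\]
The sets $\mathcal U_t$ decrease and are constant after their first repetition, which occurs at some $t\le M^k2^{M^k}$. We conclude by \eqref{eq:incl} and Step 4.

(ii) In Section \ref{sec:construction}, replace $(e,q)$ by $d+1$ copies, one for each letter other than $\#$. The dimension becomes $(d+1)(d+2)+4$. Use the following three letters, each with both signs $\mu$.
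\begin{itemize}
\item The letter $\mathsf{next}$ permutes the copies cyclically. It has no test and zero cost.
\item The letter $\mathsf{do}$ applies $U_\alpha$ to the copy belonging to $\alpha$, for every $\alpha$, and adds up their costs. Its marks form a subset of $\{1,2\}$ and refer to the first and second test of $\alpha$. A mark for which $\alpha$ has no test costs $\Delta$ times the coordinate $e$ of that copy.
\item The letter $\#$ acts as in \eqref{eq:restart}. It reads the sum of the copies, writes to the first copy, and sets the others to zero.
\end{itemize}
The factor $\lambda^2$ and the updates of $g,s,c,b$ are as before. There are $2+8+8=18$ modes. After a restart, at most one copy is non-zero, and the letters determine which one. A word from one restart to the next thus executes a run of the original machine with idle steps inserted, and every run can be obtained in this way. The bounds of Lemma \ref{lem:cost} remain valid, with $L$ counting the idle steps too. The proofs of Theorem \ref{thm:lower}(i) and (ii) now apply unchanged, and we rescale as in Theorem \ref{thm:main}. $\Box$

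\end{document}
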